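# A SHORT PROOF OF THE ERROR BOUNDS FOR SUBGRADIENT METHODS WITH DETERMINISTIC NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nedić and Bertsekas proved eight accuracy bounds for the projected subgradient method applied to a convex function with bounded errors in subgradients and function values. The bounds cover four stepsize rules in two settings: a compact constraint set, and a sharp set of minima with noise below the sharpness constant. We derive all eight, with the original constants, from two short lemmas, by reading every step as a Polyak step toward an implied level. For the dynamic rules in the sharp setting, the proof dispenses with a subgradient boundedness assumption, while retaining an upper bound on the relaxation parameter. A third lemma extends the bounds to the incremental method with bounded component subgradients, and repairs a step in the original treatment of that method.

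## 1. INTRODUCTION

This paper concerns the convex program

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1.1}$$

with $f:\Re^n\to\Re$ convex and $X\subseteq\Re^n$ nonempty, closed, and convex. We write $f^*$ for the optimal value, $X^*$ for the optimal set, $\mathcal P_X$ for the Euclidean projection on $X$, and $x'y$ for the inner product. From a point $x_0\in X$, the noisy subgradient method generates

$$x_{k+1}=\mathcal P_X[x_k-\alpha_k\tilde g_k],\qquad \tilde g_k=g_k+r_k. \tag{1.2}$$

Here $\alpha_k>0$, the vector $r_k$ is noise, and for some $\epsilon_k\ge0$,

$$f(y)\ge f(x_k)+g_k'(y-x_k)-\epsilon_k,\qquad\forall\ y\in\Re^n. \tag{1.3}$$

Function values are observed as $\tilde f_k=f(x_k)+\xi_k$. We abbreviate

$$d_k=dist(x_k,X^*),\qquad G_k=\|\tilde g_k\|.$$

Nedić and Bertsekas [NeB10] analyze four stepsize rules. The first two are fixed in advance.

(a) *Constant Rule.* $\alpha_k=\alpha$ for all $k$.

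(b) *Diminishing Rule.* $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

The other two are dynamic. They aim at a target level $u_k-\delta_k$ by taking

$$\alpha_k=\gamma_k\,\frac{\tilde f_k-u_k+\delta_k}{G_k^2},\qquad \gamma_k\ge\underline\gamma>0, \tag{1.4}$$

which, as in [NeB10], presupposes $G_k\ne0$. Both start from $u_0=\tilde f_0$ and $\delta_0>0$. They change these quantities only at *events*, which are of two kinds, *descents* and *reductions*. An event at iteration $k\ge1$ resets $u_k$ to $\min_{j\le k}\tilde f_j$.

(c) *Threshold Rule.* Fix $0<\delta\le\delta_0$ and $0<\underline\beta<1\le\overline\beta$. If $\tilde f_k\le u_{k-1}-\delta_{k-1}$, there is a descent and $\delta_k=\overline\beta\delta_{k-1}$. Otherwise there is a reduction and $\delta_k=\max\{\underline\beta\delta_{k-1},\delta\}$.

(d) *Path-Based Rule.* Fix $B>0$, and let $k'<k$ be the iteration of the latest event ($k'=0$ if there is none). If $\tilde f_k\le u_{k-1}-\delta_{k-1}/2$, there is a descent and $\delta_k=\delta_{k-1}$. Failing that, if $\sum_{j=k'}^{k-1}\alpha_jG_j>B$, there is a reduction and $\delta_k=\delta_{k-1}/2$. For this rule we put $\delta=0$.

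The main result of [NeB10], its Props. 2.1–2.4 and 3.1–3.4, bounds the accuracy of each rule when $X$ is compact and when the minima are sharp. The proof given there is the only one we know of the full result. It has four separate arguments for the dynamic rules, and each of the two for rule (d) passes through three contradictions.

Several other works are close. Rule (c) comes from [NeB01]. Rule (d) is due to Brännlund [Brä93], and Goffin and Kiwiel [GoK99] proved its convergence for exact data without boundedness assumptions. Bonettini, Benfenati, and Ruggiero [BBR16] treat a scaled version of (d) with $\epsilon_k\to0$. You and Li [YoL22] treat (c) and (d), by separate proofs, for exact mirror descent. For $r_k\equiv0$, Correa and Lemaréchal [CoL93] and Kiwiel [Kiw04] derive many convergence results from one estimate valid when $\sum_k\alpha_k=\infty$, and our Lemma 2.1 is an estimate of that kind. For persistent noise, Johnstone and Moulin [JoM17] and Bolte, Le, Moulines, and Pauwels [BLM24] absorb the noise through a growth condition on $f$, a device already used for sharp minima in [Pol78] and [NeB10].

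Our proof replaces the case-by-case analysis with two independent facts. Lemma 2.1 applies to arbitrary stepsizes and contains everything about the distance to $X^*$. Lemma 2.2 contains everything about the two dynamic rules and does not involve the bound being proved. They fit together because the first accepts an infinite path length $\sum_k\alpha_kG_k$ in place of $\sum_k\alpha_k=\infty$, and an infinite path length is what the dynamic rules always produce. Each of the eight bounds then follows by substitution.

The elementary ingredients are known, and we prove them where they are used. Inequality (2.5) is the standard computation behind Lemma 2.1 of [NeB10]. The counting arguments in Lemma 2.2 come from [GoK99] and [NeB01]. Bounding iterates under summable perturbations is the quasi-Fejér idea of Ermoliev [Erm69]. What we add is the reduction of all cases to the two lemmas, the observation that persistent noise becomes summable exactly when boundedness is needed, and Lemma 4.1.

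### Motivating Example

Let $f(x)=|x|$ on $X=\Re$, and let the noise shorten each subgradient by $R<1$. With $\theta=1-R$, we have $\tilde g_k=\theta\,\mathrm{sign}(x_k)$. A step from $x_k\neq0$ gets closer to the minimum exactly when $\alpha_k\theta<2|x_k|$, that is, when

$$w_k=f(x_k)-\frac{\alpha_kG_k^2}{2\theta} \tag{1.5}$$

exceeds $f^*$. Equation (1.5) can be read as $\alpha_k=2\theta\big(f(x_k)-w_k\big)/G_k^2$. Thus every stepsize is a Polyak stepsize [Pol69] with relaxation $2\theta$ and target $w_k$. We call $w_k$ the *implied level*, and we will estimate it rather than $f(x_k)$.

### Paper Organization

Section 2 contains the proof. Section 3 reads off the eight bounds. Section 4, which is not needed for them, treats the incremental method.

## 2. CONVERGENCE PROPERTIES UNDER A COMMON NOISE CONDITION

We make two assumptions. The second covers both the compact case ($\theta=1$) and the sharp case ($b=0$).

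**Assumption 2.1:** The set $X^*$ is nonempty, and there are scalars $R,\epsilon,\xi\ge0$ with

$$\sup_k\|r_k\|\le R,\qquad \limsup_{k\to\infty}\epsilon_k\le\epsilon,\qquad \sup_k|\xi_k|\le\xi. \tag{2.1}$$

Rules (a) and (b) use no function values, so for them the last condition can be ignored.

**Assumption 2.2:** There are scalars $\theta\in(0,1]$ and $b\ge0$ with

$$Rd_k\le b+(1-\theta)\big(f(x_k)-f^*\big),\qquad\forall\ k. \tag{2.2}$$

Define $w_k$ by (1.5) with this $\theta$, and put

$$E=\frac{\epsilon+b}{\theta},\qquad p_k=f(x_k)-f^*-\epsilon_k-\frac{\alpha_kG_k^2}{2}. \tag{2.3}$$

Under Assumption 2.1,

$$\{x_k\}\text{ bounded}\quad\Longrightarrow\quad\{G_k\}\text{ bounded}. \tag{2.4}$$

Indeed, for $g_k\ne0$, the point $y=x_k+g_k/\|g_k\|$ in (1.3) gives $\|g_k\|\le f(y)-f(x_k)+\epsilon_k$, and the continuous function $f$ is bounded on bounded sets.

The first lemma holds for any positive stepsizes.

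**Lemma 2.1:** Under Assumptions 2.1 and 2.2, if $\sum_k\alpha_k=\infty$ or $\sum_k\alpha_kG_k=\infty$, then

$$\liminf_{k\to\infty}w_k\le f^*+E.$$

**Proof:** For $y\in X^*$, Eq. (1.3) gives $\tilde g_k'(x_k-y)\ge f(x_k)-f^*-\epsilon_k-R\|x_k-y\|$. As $\mathcal P_X$ is nonexpansive,

$$\|x_{k+1}-y\|^2\le\|x_k-y-\alpha_k\tilde g_k\|^2\le\|x_k-y\|^2-2\alpha_kp_k+2\alpha_kR\|x_k-y\|. \tag{2.5}$$

Suppose the conclusion fails. Then by (2.2), there is $\nu>0$ such that for all large $k$,

$$p_k-Rd_k\ \ge\ \theta(w_k-f^*)-\epsilon_k-b\ \ge\ \nu.$$

We apply (2.5) twice. With $y$ the point of $X^*$ nearest to $x_k$, it gives

$$d_{k+1}^2\le d_k^2-2\alpha_k(p_k-Rd_k), \tag{2.6}$$

and summation shows that $\sum_k\alpha_k<\infty$. With $y\in X^*$ fixed, it gives $\|x_{k+1}-y\|\le\|x_k-y\|+\alpha_kR$ for large $k$, since $p_k>0$. So $\{x_k\}$ is bounded, and by (2.4) also $\sum_k\alpha_kG_k<\infty$. Both series converge, contrary to the hypothesis. **Q.E.D.**

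Next consider the dynamic rules. In both, $u_k$ is nonincreasing, and

$$u_k\ge\inf_{j\ge0}f(x_j)-\xi,\qquad \tilde f_k-u_k+\delta_k\ge\delta_k/2. \tag{2.7}$$

The first inequality holds because $u_k$ is an observed value. The second holds because $\tilde f_k\ge u_k$ at $k=0$ and at events, while at any other iteration the descent test of (d) has failed.

**Lemma 2.2:** Under Assumption 2.1, rules (c) and (d) give $\sum_k\alpha_kG_k=\infty$ and $\delta_k\to\delta$.

**Proof:** Suppose the sum is finite. Since $\|x_{k+1}-x_k\|\le\alpha_kG_k$, the iterates are bounded, and hence so is $\{G_k\}$. Also $\inf_k\delta_k>0$: in (c) because $\delta_k\ge\delta$, and in (d) because each reduction uses up more than $B$ of the sum. But then $\alpha_kG_k\ge\underline\gamma\delta_k/(2G_k)$ stays away from zero, a contradiction.

It follows that there are infinitely many events. If only finitely many are descents, the subsequent reductions drive $\delta_k$ to $\delta$. A descent at $k$ gives $u_k\le u_{k-1}-\delta_{k-1}/2$, and $u_k\ge f^*-\xi$, so infinitely many descents force $\inf_k\delta_k=0$. This is possible only in (d), where $\delta_k$ is nonincreasing and $\delta=0$, so again $\delta_k\to\delta$. **Q.E.D.**

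The bounds for all four rules now follow.

**Proposition 2.1:** Suppose that Assumptions 2.1 and 2.2 are satisfied.

(i) If $G_k\le G$ for all $k$, then rules (a) and (b) give

$$\liminf_{k\to\infty}f(x_k)\le f^*+E+\frac{\alpha G^2}{2\theta},$$

with $\alpha=0$ for rule (b).

(ii) If $\gamma_k\le2\theta$ for all large $k$, then rules (c) and (d) give

$$\inf_{k\ge0}f(x_k)\le f^*+E+2\xi+\delta,$$

with $\delta=0$ for rule (d).

**Proof:** Lemma 2.1 applies to (a) and (b) by their definition, and to (c) and (d) by Lemma 2.2. So we only need to bound $w_k$ from below. In (i), $w_k\ge f(x_k)-\alpha_kG^2/(2\theta)$ and $\alpha_k\to\alpha$. In (ii), Eqs. (1.4) and (2.7) give, for large $k$,

$$w_k\ \ge\ f(x_k)-(\tilde f_k-u_k+\delta_k)\ \ge\ \inf_{j\ge0}f(x_j)-2\xi-\delta_k,$$

and $\delta_k\to\delta$. **Q.E.D.**

## 3. CONVERGENCE PROPERTIES FOR COMPACT CONSTRAINTS AND FOR SHARP MINIMA

In this section the errors satisfy (2.1). For rules (a) and (b) we also suppose, as in [NeB10], that $\|g_k\|\le C$ for all $k$. Such a $C$ exists automatically when $X$ is compact. The first statement consists of Props. 2.1–2.4 of [NeB10].

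**Proposition 3.1:** Let $X$ be compact, and let $d_k\le d$ for all $k$. For the dynamic rules, let $\gamma_k\le2$. Then

$$\begin{aligned}
\text{rule (a):}\quad&\liminf_{k\to\infty}f(x_k)\le f^*+\epsilon+Rd+\frac\alpha2(C+R)^2,\\
\text{rule (b):}\quad&\liminf_{k\to\infty}f(x_k)\le f^*+\epsilon+Rd,\\
\text{rule (c):}\quad&\inf_{k\ge0}f(x_k)\le f^*+2\xi+\epsilon+Rd+\delta,\\
\text{rule (d):}\quad&\inf_{k\ge0}f(x_k)\le f^*+2\xi+\epsilon+Rd.
\end{aligned}$$

**Proof:** Compactness makes $X^*$ nonempty. Apply Prop. 2.1 with $\theta=1$, $b=Rd$, and $G=C+R$. **Q.E.D.**

The second statement contains Props. 3.1–3.4 of [NeB10].

**Proposition 3.2:** Let $X^*$ be nonempty, and suppose that for some $\mu>R$,

$$f(x)-f^*\ge\mu\,dist(x,X^*),\qquad\forall\ x\in X.$$

For the dynamic rules, let $\gamma_k\le2(\mu-R)/\mu$ for all large $k$. Then

$$\begin{aligned}
\text{rule (a):}\quad&\liminf_{k\to\infty}f(x_k)\le f^*+\frac{\mu}{\mu-R}\Big(\epsilon+\frac\alpha2(C+R)^2\Big),\\
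\text{rule (b):}\quad&\liminf_{k\to\infty}f(x_k)\le f^*+\frac{\mu\epsilon}{\mu-R},\\
\text{rule (c):}\quad&\inf_{k\ge0}f(x_k)\le f^*+2\xi+\frac{\mu\epsilon}{\mu-R}+\delta,\\
\text{rule (d):}\quad&\inf_{k\ge0}f(x_k)\le f^*+2\xi+\frac{\mu\epsilon}{\mu-R}.
\end{aligned}$$

**Proof:** We have $Rd_k\le(R/\mu)\big(f(x_k)-f^*\big)$. Apply Prop. 2.1 with $\theta=1-R/\mu$, $b=0$, and, for part (i), $G=C+R$. **Q.E.D.**

For the dynamic rules, Assumption 3.3 of [NeB10] asks for two further conditions: that $\{g_k\}$ be bounded whenever $\{d_k\}$ is, and that the bound on $\gamma_k$ be strict. We needed neither. The bound on $\gamma_k$ cannot be raised for rule (c), as the next example shows.

**Example 3.1:** In the example of Section 1, we have $\mu=1$ and $\epsilon=0$. Use rule (c) with exact function values, $\delta_0=\delta$, $\gamma_k\equiv\gamma$, and $x_0=\gamma\delta/(2\theta)$. Each step has length $\gamma\delta/\theta=2x_0$, so the iterates alternate between $x_0$ and $-x_0$. Hence $\inf_kf(x_k)-f^*=\gamma\delta/(2\theta)$. This equals the bound $\delta$ when $\gamma=2\theta$ and exceeds it when $\gamma>2\theta$.

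## 4. IMPLICATIONS FOR THE NOISY INCREMENTAL METHOD

Now let $f=f_1+\cdots+f_m$ with each $f_i:\Re^n\to\Re$ convex. The incremental method goes from $\psi_{0,k}=x_k$ to $x_{k+1}=\psi_{m,k}$ through

$$\psi_{i,k}=\mathcal P_X\big[\psi_{i-1,k}-\alpha_k(g_{i,k}+r_{i,k})\big],\qquad i=1,\dots,m, \tag{4.1}$$

where $g_{i,k}$ is an $\epsilon_{i,k}$-subgradient of $f_i$ at $\psi_{i-1,k}$. The following assumption holds in both settings of Section 4 of [NeB10].

**Assumption 4.1:** The set $X^*$ is nonempty. For all $i$ and $k$, we have $\|r_{i,k}\|\le R_i$, $\|g_{i,k}\|\le C_i$, and $|\xi_k|\le\xi$. For $i\ge2$ and all $k$, the function $f_i$ has a subgradient at $x_k$ of norm at most $C_i$. The sums $\epsilon_k=\sum_i\epsilon_{i,k}$ satisfy $\limsup_k\epsilon_k\le\epsilon<\infty$.

Put $R=\sum_iR_i$ and $C=\sum_iC_i$. In this section $G_k$ stands for a fixed positive constant $G\ge C$, both in the stepsize rules and in $w_k$ and $p_k$. The choice made in [NeB10] is

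$$G^2=(C+R)^2-S,\qquad S=2\sum_{i<j}R_i(C_j+R_j). \tag{4.2}$$

It satisfies $G\ge C$ because $S\le2RC+R^2$.

All we need is (2.6), and only when it predicts a decrease. We obtain it from a potential that noiseless substeps do not increase and whose square root is 1-Lipschitz.

**Lemma 4.1:** Under Assumption 4.1, the incremental method satisfies (2.6) whenever $p_k>Rd_k$.

**Proof:** Drop the index $k$ from $\alpha_k$, $\psi_{i,k}$, and $g_{i,k}$. Let $y$ be the point of $X^*$ nearest to $x_k$. Choose $s_i\in\partial f_i(x_k)$, with $\|s_i\|\le C_i$ for $i\ge2$, and define the affine functions

$$L_i(z)=f_i(x_k)+s_i'(z-x_k)-f_i(y)-\epsilon_{i,k}.$$

Since $L_i(z)\le f_i(z)-f_i(y)-\epsilon_{i,k}$, we have $L_i(y)\le0$ and $L_i(\psi_{i-1})\le g_i'(\psi_{i-1}-y)$. For $i=0,\dots,m$, put $T_i=\sum_{j>i}C_j$, $v_i=\sum_{j>i}s_j$, and

$$Q_i(z)=\|z-y\|^2-2\alpha\sum_{j>i}L_j(z)+\alpha^2T_i^2.$$

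Let $i\ge1$, so that $\|v_i\|\le T_i$. Completing the square gives

$$Q_i(z)=\|z-y-\alpha v_i\|^2+\Big[\alpha^2\big(T_i^2-\|v_i\|^2\big)-2\alpha\sum_{j>i}L_j(y)\Big].$$

The bracket is a nonnegative constant, so $\sqrt{Q_i}$ is 1-Lipschitz.

The noiseless substep $z_i=\mathcal P_X[\psi_{i-1}-\alpha g_i]$ lies within $\alpha C_i$ of $\psi_{i-1}$ and satisfies

$$\begin{aligned}
\|z_i-y\|^2&\le\|\psi_{i-1}-y\|^2-2\alpha L_i(\psi_{i-1})+\alpha^2C_i^2,\\
\sum_{j>i}L_j(z_i)&\ge\sum_{j>i}L_j(\psi_{i-1})-\alpha C_iT_i.
\end{aligned}$$

As $C_i+T_i=T_{i-1}$, these give $0\le Q_i(z_i)\le Q_{i-1}(\psi_{i-1})$. Since $\|\psi_i-z_i\|\le\alpha R_i$, we get

$$\sqrt{Q_i(\psi_i)}\le\sqrt{Q_{i-1}(\psi_{i-1})}+\alpha R_i.$$

Sum over $i$ and write $A=\sqrt{Q_0(x_k)}$. Using $Q_m(z)=\|z-y\|^2$ and $T_0=C\le G$, we find

$$d_{k+1}\le A+\alpha R,\qquad A^2\le d_k^2-2\alpha p_k.$$

If $p_k>Rd_k$, then $0\le A^2<d_k^2-2\alpha Rd_k$. Hence $d_k>2\alpha R$ and $A\le d_k-\alpha R$, so that

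$$d_{k+1}^2\le A^2+2\alpha R(A+\alpha R)\le d_k^2-2\alpha p_k+2\alpha Rd_k.$$

**Q.E.D.**

**Proposition 4.1:** Under Assumptions 4.1 and 2.2, statements (i) and (ii) of Prop. 2.1 hold for the incremental method. In particular, under Assumption 4.1, Props. 3.1 and 3.2 hold for this method with $G^2$ in place of $(C+R)^2$.

**Proof:** Section 2 uses the form of the iteration for two purposes. One is to obtain (2.6) when $p_k-Rd_k\ge\nu>0$, which Lemma 4.1 provides. The other is to bound $G_k$, which is now constant. The choices of $\theta$ and $b$ in Section 3 are unchanged. **Q.E.D.**

The choice (4.2) yields the incremental bounds stated in [NeB10]. Taking instead $m=1$ and $G=C>0$ shows that, for rule (a), the term $(C+R)^2$ in Props. 3.1 and 3.2 can be lowered to $C^2$.

Lemma 4.1 of [NeB10] asserts (2.6), with the constant (4.2), at every iteration. Its proof bounds $\|\psi_{i,k}-x_k\|$ by $\alpha_k\sum_{j\le i}C_j$, which leaves out the noise. The next example shows that the unconditional assertion fails, although by Prop. 4.1 the bounds deduced from it are correct.

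**Example 4.1:** Let $X=[-2,2]$, $f_1(x)=f_2(x)=|x|/4$, $C_i=1/4$, $R_i=1$, and $\epsilon_{i,k}=0$, so that (4.2) gives $G^2=15/4$. Take $x_0=0$, $\alpha_0=1$, $g_{1,0}=-1/4$, and $r_{1,0}=r_{2,0}=-1$. Then $\psi_{1,0}=5/4$, $g_{2,0}=1/4$, and $x_1=2$. Thus $d_1^2=4$, while the right side of (2.6) is $15/4$.
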